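\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Foldings determine the growth in depth of the maximal number of affine linear regions of ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximal number of affine linear regions of a ReLU network with input dimension $n_0$ and width $n$ as the number $L$ of layers tends to infinity. We prove that its growth rate is the largest of $\min(n_0,n)$ numbers, the $k$-th of which measures how many regular preimages a single point can have under a network from $\R^k$ to $\R^k$. Thus folding the input space, the usual way to obtain lower bounds, loses nothing in the rate. It follows that upper and lower bounds from finite subnetworks converge to the same limit, that this limit is computable, and that the maximal number of regions has purely exponential order for every $n_0$ and all sufficiently large $n$. We then construct foldings in which the same neurons fold one coordinate and transmit another. They turn every linear complementarity problem of size $p$ and rank at most $p/2$ with $\nu$ regular solutions into networks that gain a factor $\nu^{1/p}$ per neuron. For $n_0\ge n/2$, this raises the lower bound on the growth per layer from $4^{n/3}\approx 1.587^n$ to $(7/4)^{n-O(1)}$. We also show that two features of the matrix bound of Hinz and van de Geer are shared by the true counts: the rate eventually stops depending on the input dimension, and the eigenvalues belonging to regions of nearly full rank are asymptotically attained.
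\end{abstract}

\section{Introduction}

A feed-forward neural network with ReLU activations computes a piece-wise affine linear function. The largest number of pieces that an architecture can produce is a standard measure of its expressivity. Hinz and van de Geer~\cite{HvdG} bound this number by a product of triangular matrices, which are indexed by the dimensions of the images of the regions. They evaluate their bound when the input dimension $n_0$ and the width $n$ are fixed and the number $L$ of layers tends to infinity. They also name it as a central aim of the subject to find upper and lower bounds that agree, at least asymptotically.

We pursue this aim in their setting. The maximal number of regions is $\Lambda^{L+o(L)}$ for a \emph{growth rate} $\Lambda=\Lambda(n_0,n)$. For $n_0\ge n$, the results of~\cite{Serra} and~\cite{HvdG} give
\begin{equation}
\label{eq:known}
4^{\lfloor n/3\rfloor}\le\Lambda(n_0,n)\le\sum_{j=0}^{\lfloor n/2\rfloor}\binom nj .
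\end{equation}
The lower bound is obtained by \emph{folding}: many regions are mapped onto a common set, so that each of them receives a copy of whatever the later layers do~\cite{Pascanu,Montufar14}. This is a very special behaviour. The regions of a general network have small, scattered images of different dimensions, and such a network cannot be used as a building block. It is therefore not clear that folding can reach the true rate.

Our first result is that it does. Let $Z(k,n,L)$ be the largest number of regular zeros of a map from $\R^k$ to $\R^k$ that is computed by $L$ layers of width $n$, and let $\lambda_k(n)=\sup_L Z(k,n,L)^{1/L}$. We prove
\beg{equation}
\end{equation}
\vspace{-3\baselineskip}
\begin{equation}
\label{eq:intro}
\Lambda(n_0,n)=\max_{1\le k\le\min(n_0,n)}\lambda_k(n).
\end{equation}
The left-hand side is an infimum over finite subnetworks, and the right-hand side is a supremum over finite subnetworks. Hence~\eqref{eq:intro} provides matching upper and lower bounds on the rate, and an algorithm that computes it to any precision. If the maximum is attained at $k=n_0$ only, then foldings are optimal up to a factor that does not depend on the depth.

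Our second result is a new way to construct foldings. The lower bound in~\eqref{eq:known} folds each coordinate separately with three neurons. We show that neurons which fold one coordinate can, on a smaller scale, also transmit the linear terms needed to fold another. This reduces the construction of foldings to that of linear complementarity problems of low rank with many solutions. It gives
\[
\Lambda(n_0,n)\ge 3^{\lfloor (n-1)/2\rfloor}\quad\text{and}\quad \Lambda(n_0,n)\ge (7/4)^{n-35}\qquad\text{for }n_0\ge\lfloor n/2\rfloor .
\]
The improvement over~\eqref{eq:known} is exponential in the total number of neurons. We do not obtain a closed formula for $\Lambda(n_0,n)$.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:existing} recalls earlier bounds. Section~\ref{sec:framework} motivates and states the two main theorems and then applies them. Section~\ref{sec:summary} is a summary, and Appendix~\ref{sec:appendix} contains the proofs of the main theorems.

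\section{Preliminaries}
\label{sec:prelim}

We write $\sigma(t)=\max(0,t)$ and apply $\sigma$ to vectors entry by entry, so that $\sigma(u)-u=\sigma(-u)$. The vector of ones is denoted by $\one$.

\subsection{Layers and signatures}

A \emph{network} with $d$ inputs, width $n$ and $L$ layers is a tuple $\h=(h_1,\dots,h_L)$ of maps $h_l(x)=\sigma(W_lx+b_l)$, where $h_1:\R^d\to\R^n$ and $h_l:\R^n\to\R^n$ for $l\ge2$. It computes $f_\h=h_L\circ\dots\circ h_1$. The \emph{pre-activation} of the neuron $(l,i)$ is the $i$-th entry $u_{l,i}(x)$ of
\[
u_l(x)=W_l\,(h_{l-1}\circ\dots\circ h_1)(x)+b_l .
\]

\begin{definition}
The \emph{signature} $S_\h(x)=(s_1,\dots,s_L)\in(\{0,1\}^n)^L$ has $s_{l,i}=1$ if $u_{l,i}(x)>0$ and $s_{l,i}=0$ otherwise. In the first case the neuron is \emph{active}, and $|s_l|$ is the number of active neurons in layer $l$. The set of attained signatures is $\mathcal S_\h$. The inputs with a given attained signature form a \emph{region}.
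\end{definition}

For any $s\in(\{0,1\}^n)^L$ we define affine linear maps on $\R^d$ by
\[
g^s_0(x)=x,\qquad u^s_l(x)=W_l\,g^s_{l-1}(x)+b_l,\qquad g^s_l(x)=\diag(s_l)\,u^s_l(x),
\]
and the polyhedron
\[
C_s=\{x\in\R^d\mid (2s_{l,i}-1)\,u^s_{l,i}(x)\ge0\text{ for all }l,i\}.
\]
Induction over the layers shows that $C_s$ contains all inputs with signature $s$ and that
\begin{equation}
\label{eq:agree}
u_l=u^s_l\quad\text{and}\quad h_l\circ\dots\circ h_1=g^s_l\qquad\text{on }C_s .
\end{equation}
The \emph{rank} of the region with signature $s$ is the rank of the linear part of $g^s_L$. It is at most $\min(d,|s_1|,\dots,|s_L|)$.

\subsection{The maximal number of regions and its growth rate}

As in~\cite{HvdG}, let $N_f$ be the smallest size of a partition of the input space into connected sets on each of which $f$ is affine linear. Regions are convex, so $N_{f_\h}\le|\mathcal S_\h|$.

\begin{definition}
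Let $N(d,n,L)$ and $R(d,n,L)$ be the maxima of $N_{f_\h}$ and $|\mathcal S_\h|$, respectively, over all networks with $d$ inputs, width $n$ and $L$ layers. We put $R(0,n,L)=R(d,n,0)=1$.
\end{definition}

The number $R(d,n,L)$ is non-decreasing in $d$. It is constant for $d\ge n$, because $u_1$ ranges over an affine subspace of $\R^n$. On each region of the first $L$ layers these layers act by an affine linear map, which can be absorbed into the next layer. Hence $R(d,n,L+L')\le R(d,n,L)R(d,n,L')$, and by Fekete's lemma the \emph{growth rate}
\begin{equation}
\label{eq:Lambda}
\Lambda(d,n):=\lim_{L\to\infty}R(d,n,L)^{1/L}=\inf_{L\ge1}R(d,n,L)^{1/L}
\end{equation}
exists.

\section{Existing bounds on the number of regions}
\label{sec:existing}

Mont\'ufar~\cite{Montufar17} counts the cells of one hyperplane arrangement per layer and obtains
\begin{equation}
\label{eq:Montufar}
R(n_0,n,L)\le\Bigl(\sum_{j=0}^{n_0}\binom nj\Bigr)^{L}.
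\end{equation}
Serra, Tjandraatmadja and Ramalingam~\cite{Serra} improve this by using that inactive neurons lower the rank. Hinz and van de Geer~\cite{HvdG} express the improved bound through the $L$-th power of a triangular matrix with the eigenvalues
\begin{equation}
\label{eq:beta}
\beta_k(n)=\sum_{j=0}^{\min(k,n-k)}\binom nj,\qquad k\in\{0,\dots,n\}.
\end{equation}
Their formula for this power gives $\Lambda(n_0,n)\le\max_{k\le\min(n_0,n)}\beta_k(n)$. Hinz~\cite{Hinz} later sharpened the matrix entries somewhat and extended the method from layers to subnetworks.

Lower bounds by folding go back to Pascanu, Mont\'ufar and Bengio~\cite{Pascanu}; see also Telgarsky~\cite{Telgarsky}. The constructions of Mont\'ufar et al.~\cite{Montufar14} and of~\cite[Theorem~8]{Serra} give, respectively,
\begin{equation}
\label{eq:oldlower}
\Lambda(n_0,n)\ge\lfloor n/n_0\rfloor^{n_0}\ \text{ for }n\ge n_0,\qquad
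\Lambda(n_0,n)\ge(\lfloor n/n_0\rfloor+1)^{n_0}\ \text{ for }n\ge 3n_0 .
\end{equation}
The second bound agrees with~\eqref{eq:Montufar} for $n_0=1$. When many inputs are available, the best choice is to use about $n/3$ of them. This gives the factor $4^{1/3}$ per neuron stated in~\cite{Serra}, and we know of no published improvement on it.

Two recent observations indicate why the general case is harder than that of one input and width at least three. Gaines and Bi~\cite{Gaines} exhibit networks of width two with more than $2^L$ regions, so the simplest folding need not be optimal. \"Ozkan and Hirsch~\cite{Ozkan} point out, in a probabilistic setting, that region counts satisfy no supermultiplicative inequality from which lower bounds could be propagated. In particular,~\eqref{eq:Lambda} approximates the growth rate from above only.

\section{Framework for the construction of lower bounds}
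\label{sec:framework}

\subsection{Intuitive motivation}
\label{sec:motivation}

We first explain why many regions force a folding. In a generic network with $d\le n$ inputs, every region has a vertex, at which exactly $d$ pre-activations vanish. We sort the regions by the first layer that contains one of these $d$ neurons.
\begin{itemize}
\item Suppose that this layer is far from the output. The rest of the signature is then essentially determined on a hyperplane. Over many layers, the number of possibilities grows only like that of a network with $d-1$ inputs.
\item Suppose that this layer is close to the output. Then there are few possibilities for the $d$ equations that define the vertex. Many vertices are therefore zeros of one and the same map from $\R^d$ to $\R^d$, and this map is a folding.
\end{itemize}
If the $d$-th input increases the growth rate at all, the first case cannot account for most regions.

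Next we explain how to fold more efficiently. Two neurons cut a line into three pieces. If none of the pieces is inactive in both neurons, the three slopes have the form $\alpha,\alpha+\beta,\beta$, and these cannot alternate in sign. An additional linear term removes the obstacle. For $0<\varepsilon<1$, the function
\[
\xi-\varepsilon^{-2}\bigl(\sigma(1-\xi)-\sigma(1+\xi)+2\xi\bigr)
\]
has the three zeros $0$ and $\pm1/(1-\varepsilon^2)$. The linear term appears to cost a third neuron. However, at all three zeros we have
\[
\sigma(1-\xi)+\sigma(1+\xi)=2+\mathcal O(\varepsilon^2).
\]
If a signal $\varepsilon x$ is added to both pre-activations, then $x$ can be read from this sum with an error $\mathcal O(\varepsilon)$, whichever zero has been chosen. So the pair of neurons uses one linear term and supplies another. In a chain of such pairs, only the last one needs an extra neuron.

\subsection{Formal description}

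\begin{definition}
Let $F:\R^k\to\R^k$ be given by a formula composed of affine linear maps and $\sigma$. A zero $x$ of $F$ is \emph{regular} if no argument of $\sigma$ in the formula has a vanishing entry at $x$ and the Jacobian of $F$ at $x$ is invertible.
\end{definition}

Under the first condition $F$ is affine linear near $x$, so the second condition holds if and only if the zero is isolated. A regular zero persists under small changes of the coefficients, and the arguments of $\sigma$ keep their signs.

\begin{definition}
A \emph{folding} of dimension $k$, width $n$ and depth $L$ is a map $T\circ f_\h:\R^k\to\R^k$, where $\h$ is a network with $k$ inputs, width $n$ and $L$ layers, and $T:\R^n\to\R^k$ is affine linear. For $1\le k\le n$, let $Z(k,n,L)$ be the largest number of regular zeros of such a map. We put $Z(k,n,0)=1$.
\end{definition}

Different regular zeros have different signatures, since an invertible affine linear map has only one zero. Lemmas~\ref{lem:compose} and~\ref{lem:distinct} in the appendix show that, for $k\le d$,
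\begin{equation}
\label{eq:basic}
Z(k,n,L+L')\ge Z(k,n,L)\,Z(k,n,L'),\qquad 1\le Z(k,n,L)\le N(d,n,L).
\end{equation}
By Fekete's lemma, the \emph{folding rate}
\begin{equation}
\label{eq:lambda}
\lambda_k(n):=\lim_{L\to\infty}Z(k,n,L)^{1/L}=\sup_{L\ge1}Z(k,n,L)^{1/L}
\end{equation}
exists. It is dominated by the corresponding eigenvalue from~\eqref{eq:beta}:
\begin{equation}
\label{eq:dominated}
\lambda_k(n)\le\beta_k(n).
\end{equation}
Indeed,~\eqref{eq:Montufar} gives $\lambda_k(n)\le\sum_{j\le k}\binom nj$. At a regular zero every layer has at most $n-k$ inactive neurons, which gives $\lambda_k(n)\le\sum_{j\le n-k}\binom nj$.

\begin{example}
\label{ex:five}
The supremum in~\eqref{eq:lambda} need not be attained at $L=1$. The argument about slopes in Section~\ref{sec:motivation} and the map $\sigma(x)+\sigma(-x)-1$ show that $Z(1,2,1)=2$. With $a_1=\sigma(1+x)$ and $a_2=\sigma(1-x)$, the folding
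\[
\sigma(19-5a_1-a_2)+\sigma(3+3a_1-9a_2)-16
\]
has the five regular zeros $-2,-\frac34,\frac34,2,\frac{10}3$. Hence $\lambda_1(2)\ge\sqrt5$.
\end{example}

The building blocks of our construction are the following systems.

\begin{definition}
A \emph{complementarity problem} of size $p$ is a pair $(G,q)$ with $G\in\R^{p\times p}$ and $q\in\R^p$. Its \emph{rank} is the rank of $G$. Its \emph{regular solutions} are the regular zeros of
\begin{equation}
\label{eq:Phi}
\Phi(y)=\sigma(y)+G\,\sigma(-y)-q .
\end{equation}
The \emph{pattern} of a solution $y$ is the vector in $\{0,1\}^p$ that marks its positive entries.
\end{definition}

With $v=\sigma(y)$ and $w=\sigma(-y)$, the equation $\Phi(y)=0$ is the classical linear complementarity problem $v=q-Gw$, $v,w\ge0$, $v^\top w=0$; see~\cite{CPS}. Different regular solutions have different patterns. Under direct sums, sizes and ranks add, and the numbers of regular solutions multiply.

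\subsection{Main results}

Both theorems are proved in Appendix~\ref{sec:appendix}. The first says that the growth rate is determined by foldings.

\begin{theorem}
\label{thm:rate}
Let $n_0\ge1$, $n\ge2$ and $\Lambda=\Lambda(n_0,n)$. Then
\[
\lim_{L\to\infty}N(n_0,n,L)^{1/L}=\Lambda=\max_{1\le k\le\min(n_0,n)}\lambda_k(n).
\]
If $k$ is the smallest index at which the maximum is attained, then there is a constant $C$, depending only on $k$ and $n$, such that
\begin{equation}
\label{eq:order}
C^{-1}\Lambda^L\le Z(k,n,L)\le N(k,n,L)\le R(k,n,L)\le C\Lambda^L\qquad\text{for all }L\ge1 .
\end{equation}
\end{theorem}

The second theorem produces foldings. Its point is that the number $D$ of additional neurons does not depend on the number $m$ of copies.

\begin{theorem}
\label{thm:construction}
Let $1\le D\le p/2$. Suppose that a complementarity problem of size $p$ and rank at most $D$ has $\nu$ regular solutions, and let $\mathcal T\subset\{0,1\}^p$ be the set of their patterns. Let $m\ge1$ and $n\ge mp+D$. Then there is a folding of dimension $mD$, width $n$ and depth one that has a regular zero with signature $s$ for every
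\[
s\in\mathcal T^m\times\{1\}^{n-mp}.
\]
In particular, $\lambda_{mD}(n)\ge\nu^m$, and $N(n_0,n,L)\ge\nu^{mL}$ for all $n_0\ge mD$ and $L\ge1$.
\end{theorem}

\subsection{Applications}

\subsubsection{Matching upper and lower bounds}

\begin{corollary}
\label{cor:computable}
For $n_0\ge1$, $n\ge2$ and every $L\ge1$,
\[
\max_{1\le k\le\min(n_0,n)}Z(k,n,L)^{1/L}\le\Lambda(n_0,n)\le R(n_0,n,L)^{1/L},
\]
and both bounds converge to $\Lambda(n_0,n)$. There is an algorithm that, given $n_0$, $n$ and a rational $\varepsilon>0$, computes $\Lambda(n_0,n)$ with error at most $\varepsilon$.
\end{corollary}
\begin{proof}
The first statement combines~\eqref{eq:Lambda},~\eqref{eq:lambda} and Theorem~\ref{thm:rate}. For fixed integers, each of the assertions $R(n_0,n,L)\ge z$ and $Z(k,n,L)\ge z$ says that there are weights, biases and $z$ points satisfying a Boolean combination of polynomial inequalities with integer coefficients. Such assertions are decidable by Tarski's theorem~\cite{Tarski}. So we can compute both bounds for $L=1,2,\dots$ and stop when they differ by less than $\varepsilon$.
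\end{proof}

\begin{corollary}
\label{cor:order}
Suppose that $\lfloor n/n_0\rfloor^{n_0}>\sum_{j<n_0}\binom nj$, which for fixed $n_0$ holds for all large $n$. Then $Z(n_0,n,L)$, $N(n_0,n,L)$ and $R(n_0,n,L)$ are all of order $\Theta(\Lambda(n_0,n)^L)$ as $L\to\infty$.
\end{corollary}
\begin{proof}
By~\eqref{eq:Montufar} and~\eqref{eq:oldlower} we have $\Lambda(n_0,n)>\Lambda(n_0-1,n)$. Hence $k=n_0$ in~\eqref{eq:order}.
\end{proof}

\subsubsection{A segment yields three regions for every two neurons}

Consider the complementarity problem
\begin{equation}
\label{eq:segment}
G=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad q=\begin{pmatrix}1\\1\end{pmatrix}.
\end{equation}
It has rank one and the regular solutions $(1,1)$, $(-1,2)$ and $(2,-1)$. Theorem~\ref{thm:construction} with $p=2$ and $D=1$ gives the following bound.

\begin{corollary}
\label{cor:three}
For $m=\min(n_0,\lfloor(n-1)/2\rfloor)$ and all $L\ge1$, we have $N(n_0,n,L)\ge3^{mL}$.
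\end{corollary}

In particular, the second bound in~\eqref{eq:oldlower} remains true in the range $2n_0<n<3n_0$.

\subsubsection{Using triangles and a section of the cube}

Let $\Pi_p=I_p-\frac1p\one\one^\top$ be the orthogonal projection onto the vectors in $\R^p$ with entry sum zero.

\begin{lemma}
\label{lem:triangle}
The complementarity problem $(\Pi_3,\one)$ has size $3$, rank $2$ and $7$ regular solutions.
\end{lemma}
\begin{proof}
The equation $\Phi(y)=0$ says that $|y_i|=\mu$ for all $i$, where $\mu=1+\frac13\sum_i\sigma(-y_i)$. In an open orthant with $t$ negative coordinates, this means $\mu=1+t\mu/3$. Each of the seven orthants with $t\le2$ therefore contains exactly one solution, and the remaining one contains none.
\end{proof}

\begin{lemma}
\label{lem:section}
The complementarity problem with
\[
G=\begin{pmatrix}\Pi_9&-\Pi_9\\-\Pi_9&\Pi_9\end{pmatrix},\qquad q=\one
\]
has size $18$, rank $8$ and at least $13981$ regular solutions.
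\end{lemma}
\begin{proof}
Write $y=(y',y'')\in\R^9\times\R^9$. The equation $\Phi(y)=0$ holds if and only if there are $x\in\R^9$ and $\mu\in\R$ with
\begin{equation}
\label{eq:section}
\sigma(y')=\one-x,\qquad \sigma(y'')=\one+x,\qquad \sigma(-y')-\sigma(-y'')=x-\mu\one,\qquad \sum_i x_i=0 .
\end{equation}
Let $\tau\in\{-1,0,1\}^9$ have $t_-$, $t_0$ and $t_+$ entries equal to $-1$, $0$ and $1$, and assume $t_-,t_+\le4$. Then $t_0>|t_--t_+|$. Consider the open orthant in which $y'_i<0$ exactly when $\tau_i=1$, and $y''_i<0$ exactly when $\tau_i=-1$.

In this orthant,~\eqref{eq:section} forces $x_i=\tau_i$ if $\tau_i\ne0$ and $x_i=\mu$ if $\tau_i=0$. Hence $\mu=(t_--t_+)/t_0\in(-1,1)$, and
\[
(y'_i,y''_i)=
\begin{cases}
(\mu-1,\;2)&\text{if }\tau_i=1,\\
(1-\mu,\;1+\mu)&\text{if }\tau_i=0,\\
(2,\;-1-\mu)&\text{if }\tau_i=-1 .
\end{cases}
\]
This point lies in the orthant and satisfies~\eqref{eq:section}. It is the only solution there, so it is regular. Since $t_-$ and $t_+$ cannot both exceed $4$, the number of admissible $\tau$ is
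\[
3^9-2\sum_{t=5}^9\binom9t2^{9-t}=19683-2\,(2016+672+144+18+1)=13981 .\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:sevenfourths}
For $n\ge36$, $n_0\ge\lfloor n/2\rfloor$ and all $L\ge1$,
\[
N(n_0,n,L)\ge685069^{\lfloor(n-12)/24\rfloor L}\ge(7/4)^{(n-35)L}.
\]
\end{corollary}
\begin{proof}
Take the direct sum of the problem from Lemma~\ref{lem:section} and two copies of the problem from Lemma~\ref{lem:triangle}. It has size $24$, rank $12$ and at least $13981\cdot7^2=685069$ regular solutions. Apply Theorem~\ref{thm:construction} with $m=\lfloor(n-12)/24\rfloor$. Finally, $24m\ge n-35$ and $(7/4)^{24}<681000$.
\end{proof}

For $n\le35$ the bound $(7/4)^{(n-35)L}$ holds trivially. Table~\ref{tab:rates} compares the bounds.

\begin{table}[htb]
\centering
{\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
&bound on $\Lambda(n,n)$&limit of its $n$-th root\\
\hline
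lower bound from~\cite{Montufar14}&$3^{\lfloor n/3\rfloor}$&$1.442\ldots$\\
\hline
lower bound from~\cite{Serra}&$4^{\lfloor n/3\rfloor}$&$1.587\ldots$\\
\hline
Corollary~\ref{cor:three}&$3^{\lfloor(n-1)/2\rfloor}$&$1.732\ldots$\\
\hline
Corollary~\ref{cor:sevenfourths}&$685069^{\lfloor(n-12)/24\rfloor}$&$1.750\ldots$\\
\hline
upper bound from~\cite{Serra,HvdG}&$\sum_{j\le n/2}\binom nj$&$2$\\
\hline
\end{tabular}}
\caption{Growth per layer when the input dimension equals the width.}
\label{tab:rates}
\end{table}

\subsubsection{Large input dimension}

The growth rate of the upper bound in~\cite{HvdG} stops depending on $n_0$ well before $n_0$ reaches the width. Together, our two theorems show that the true growth rate does so as well.

\begin{corollary}
\label{cor:saturation}
If $n\ge23$ and $n_0\ge4n/5$, then $\Lambda(n_0,n)=\Lambda(n,n)$.
\end{corollary}
\begin{proof}
For $4n/5<k\le n$, equation~\eqref{eq:dominated} and Corollary~\ref{cor:three} give
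\[
\lambda_k(n)\le\sum_{j\le n/5}\binom nj\le4^{n/5}\sum_{j=0}^n\binom nj4^{-j}<1.65^n<3^{n/2-1}\le\Lambda(n,n),
\]
where the second strict inequality uses $n\ge23$. By Theorem~\ref{thm:rate}, $\Lambda(n,n)=\lambda_k(n)$ for some $k\le4n/5\le n_0$.
\end{proof}

\subsubsection{The dimension histogram}

The method of~\cite{HvdG} also bounds how the regions are distributed over the ranks. For $j\le n/2$, a network has at most $\beta_{n-j}(n)^L$ regions of rank at least $n-j$, because such a region has at most $j$ inactive neurons in each layer. One network nearly attains the bases of all these bounds with $j=o(\sqrt n)$.

\begin{corollary}
\label{cor:histogram}
Let $n_0\ge n\ge3$, $m=\lfloor(n-1)/2\rfloor$ and $L\ge1$. There is a network with $n_0$ inputs, width $n$ and $L$ layers that has, for every $j\in\{0,\dots,m\}$, at least $\eta_j^L$ regions of rank at least $n-j$, where
\[
\eta_j=\sum_{i=0}^j2^i\binom mi\ge\Bigl(1-\frac{j(j+3)}n\Bigr)\beta_{n-j}(n).
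\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:construction}, applied to~\eqref{eq:segment}, gives a folding with at least $2^i\binom mi$ regular zeros at which exactly $i$ neurons are inactive. Compose $L$ copies by Lemma~\ref{lem:compose}. This gives $\eta_j^L$ signatures with at most $j$ inactive neurons in each layer. By Lemma~\ref{lem:distinct}, there is a network with $n_0$ inputs in which all of them belong to regions of rank at least $n-j$. For $i\le j$ we have
\[
2^i\binom mi\Big/\binom ni=\prod_{t=0}^{i-1}\frac{2m-2t}{n-t}\ge1-\sum_{t=0}^{j-1}\frac{t+2}{n-t}\ge1-\frac{j(j+3)}n,
\]
since the factors lie in $[0,1]$, $2m\ge n-2$ and $n-t\ge n/2$.
\end{proof}

\subsubsection{Discussion}

In~\cite{HvdG}, the growth rate of the bound is the largest eigenvalue $\beta_k(n)$ with $k\le n_0$. Theorem~\ref{thm:rate} shows that the true growth rate has the same structure, with the folding rates $\lambda_k(n)$ in place of the eigenvalues. Any upper bound on the folding rates is therefore an upper bound on the growth of the number of regions, and any lower bound on this growth can be approached by foldings.

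In form, Theorem~\ref{thm:rate} resembles the theorem of Berger and Wang~\cite{BergerWang}, which identifies the joint spectral radius, an infimum over lengths of matrix products, with a supremum over such products. Our proof does not use that theorem. Counting the regions of a generic network through their vertices is a known device; see Hanin and Rolnick~\cite{Hanin}. What is new here is the comparison of the two estimates in Proposition~\ref{prop:recursion}.

The use of a nearly degenerate system, whose error is negligible on the scale that matters, is analogous to approximate bilinear algorithms~\cite{Bini}. Our three complementarity problems describe a segment, a regular triangle and a central section of a cube, with one solution for each non-empty face. This is the defining feature of perfectly centered polytopes; see~\cite{FukudaWeibel}. The construction uses weights of very different sizes, so it says nothing about typical or trained networks.

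\subsubsection{Further improvements}

Let $Y(p,D)$ be the largest number of regular solutions of a complementarity problem of size $p$ and rank at most $D$. Every lower bound on $Y(2D,D)$ can be inserted into Theorem~\ref{thm:construction}, and we have not tried to optimize the example behind Corollary~\ref{cor:sevenfourths}. For single layers in the middle dimension, the reduction loses nothing in the exponent.

\begin{proposition}
\label{prop:converse}
We have $\;\sup_{k\ge1}Z(k,2k,1)^{1/(2k)}=\sup_{D\ge1}Y(2D,D)^{1/(2D)}$.
\end{proposition}

We do not know the value of this supremum, nor the limit of $\Lambda(n,n)^{1/n}$. Example~\ref{ex:five} suggests that foldings of larger depth may be needed for the latter. We also leave open whether $R(n_0,n,L)/\Lambda(n_0,n)^L$ is bounded by a polynomial in $L$ when $n_0$ exceeds the index $k$ in~\eqref{eq:order}.

\section{Summary}
\label{sec:summary}

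We considered ReLU networks of fixed input dimension and width whose depth tends to infinity, and obtained three kinds of results.
\begin{enumerate}
\item The growth rate of the maximal number of regions equals the largest folding rate in a dimension not exceeding the input dimension. It is the common limit of computable upper and lower bounds. For fixed input dimension and large width, foldings are optimal up to a factor independent of the depth.
\item Complementarity problems whose rank is at most half their size can be chained into foldings with a bounded number of additional neurons. For $n_0\ge n/2$, this increases the known growth per neuron from $4^{1/3}$ to more than $7/4$ as the width tends to infinity.
\item For $n\ge23$, inputs beyond four fifths of the width do not increase the growth rate. The eigenvalues of Hinz and van de Geer for regions of rank $n-o(\sqrt n)$ are asymptotically sharp.
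\end{enumerate}

\appendix
\section{Proofs and intermediate results}
\label{sec:appendix}

\subsection{Basic facts for foldings}

For $k\le n$, the map $x\mapsto\sigma(x+\one)-\one$ on $\R^k$, padded with $n-k$ neurons of constant pre-activation $1$, is a folding with one regular zero. Thus $Z(k,n,1)\ge1$. Together with the next two lemmas, this proves~\eqref{eq:basic}.

\begin{lemma}
\label{lem:compose}
Let $F$ and $F'$ be foldings of dimension $k$ and width $n$, with depths $L$ and $L'$. For large $t>0$, the map $x\mapsto F'(tF(x))$ is a folding of depth $L+L'$. It has a regular zero with signature $(s,s')$ whenever $s$ and $s'$ are signatures of regular zeros of $F$ and $F'$.
\end{lemma}
\begin{proof}
The final affine linear map of $tF$ can be absorbed into the first layer of $F'$. Each regular zero of $F$ has a neighbourhood on which no pre-activation vanishes and which $F$ maps by an affine linear bijection onto a neighbourhood of $0$. There are finitely many regular zeros. For large $t$, the image under $tF$ of each of these neighbourhoods therefore contains all regular zeros of $F'$. Their preimages are the required zeros, and they are regular by the chain rule.
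\end{proof}

\begin{lemma}
\label{lem:distinct}
Let $1\le k\le d$, and let $\mathcal S$ be the set of signatures of the regular zeros of a folding of dimension $k$, width $n$ and depth $L$. There is a network $\h$ with $d$ inputs, width $n$ and $L$ layers such that $N_{f_\h}\ge|\mathcal S|$ and every $s\in\mathcal S$ is the signature of a region of rank $\min(d,|s_1|,\dots,|s_L|)$.
\end{lemma}
\begin{proof}
Compose the network of the folding with a coordinate projection $\R^d\to\R^k$. Every $s\in\mathcal S$ is attained at a point where no pre-activation vanishes. It is thus attained on a non-empty open set $O_s$, also after any small change of the weights. Moreover, $s_l\ne0$ for all $l$, because the Jacobian at a regular zero is invertible.

The linear part of $g^s_L$ is $A_s=\diag(s_L)W_L\cdots\diag(s_1)W_1$. Regard the weights as variables. The sum of the entries of $A_s$ has one monomial for each path from an input through active neurons of all layers. As no $s_l$ is zero, these paths determine $s$. So the matrices $A_s$, $s\in\mathcal S$, are pairwise different as polynomials.

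Next, let $r=\min(d,|s_1|,\dots,|s_L|)$. Give weight one to the edges of $r$ vertex-disjoint paths of this kind and weight zero to all other edges. Then $A_s$ has rank $r$, so one of its $r\times r$ minors is a non-zero polynomial. After a generic small change of the weights, the $A_s$ are therefore pairwise different and have the stated ranks.

Finally, take a finite partition of $\R^d$ into sets on each of which $f_\h$ agrees with an affine linear map. Finitely many hyperplanes cannot cover $O_s$. Hence some part meets $O_s$ in a set that spans $\R^d$ affinely, and the map belonging to this part is $g^s_L$. Different $s$ need different parts, so $N_{f_\h}\ge|\mathcal S|$.
\end{proof}

\subsection{Results for the growth rate}

In this subsection the width $n$ is fixed. We abbreviate $R_d(L)=R(d,n,L)$, $Z_d(L)=Z(d,n,L)$, $\Lambda_d=\Lambda(d,n)$ and $\lambda_d=\lambda_d(n)$.

\begin{lemma}
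\label{lem:generic}
Let $1\le d\le n$ and $L\ge1$. There is a network $\h$ with $d$ inputs and $|\mathcal S_\h|=R_d(L)$ such that $W_1$ has rank $d$ and at most $d$ pre-activations vanish at any input.
\end{lemma}
\begin{proof}
Start with a network that attains $R_d(L)$, and choose one input for each of its signatures. Lower the biases of layer $L$ slightly. At the chosen inputs, the vanishing pre-activations of this layer become negative and the others keep their signs. Do the same in the layers $L-1,\dots,1$, each time by an amount small enough to preserve all strict signs. The chosen inputs keep their signatures, and no pre-activation vanishes at any of them. Every sufficiently close network therefore attains $R_d(L)$ as well. In particular, we may assume $\rank W_1=d$.

Now fix the weights and let $b\in\R^{nL}$ collect all biases. Take $s\in(\{0,1\}^n)^L$ and a set $I$ of $d+1$ neurons. Then
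\[
\bigl(u^s_{l,i}(x)\bigr)_{(l,i)\in I}=Mx+Bb
\]
for matrices $M$ and $B$ that do not depend on $x$ and $b$. If the neurons are ordered by layers, the columns of $B$ indexed by $I$ form a triangular matrix with unit diagonal. So $B$ maps onto $\R^{d+1}$, whereas $M$ has rank at most $d$. The vectors $b$ for which $Mx+Bb=0$ is solvable thus form a proper subspace. A small change of $b$ avoids these finitely many subspaces, and the claim follows from~\eqref{eq:agree}.
\end{proof}

\begin{proposition}
\label{prop:recursion}
For $1\le d\le n$ and $L\ge1$,
\[
R_d(L)\le\sum_{j=1}^L(nj+1)^{d+1}\min\bigl\{R_d(L-j)\,R_{d-1}(j),\;2^{nj}\,Z_d(L-j)\bigr\}.
\]
\end{proposition}
\begin{proof}
Let $\h$ be as in Lemma~\ref{lem:generic} and let $s\in\mathcal S_\h$. The polyhedron $C_s$ is non-empty. It contains no line because $W_1$ has rank $d$, so it has a vertex $v_s$. Choose a set $I_s$ of $d$ neurons whose functions $u^s_{l,i}$ vanish at $v_s$ and have linearly independent gradients. By~\eqref{eq:agree} and Lemma~\ref{lem:generic}, no other pre-activation vanishes at $v_s$. Hence $S_\h(v_s)$ agrees with $s$ outside $I_s$.

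Let $l$ be the first layer that meets $I_s$, and put $j=L-l+1$. We fix $j$ and count the corresponding signatures in two ways. Call $(s_1,\dots,s_{l-1})$ the head of $s$ and $(s_l,\dots,s_L)$ its tail.

\emph{First count.} There are at most $R_d(L-j)$ heads, and at most $n$ choices of an index $i$ with $(l,i)\in I_s$. These data determine the map $g^s_{l-1}$ and the hyperplane $X=\{u^s_{l,i}=0\}$, which contains $v_s$. After identifying $X$ with $\R^{d-1}$, the maps
\[
(h_l\circ g^s_{l-1})|_X,\quad h_{l+1},\quad\dots,\quad h_L
\]
form a network with $d-1$ inputs and $j$ layers. By~\eqref{eq:agree}, its signature at $v_s$ is the tail of $S_\h(v_s)$. This tail thus takes at most $R_{d-1}(j)$ values. That is also true for $d=1$, when $X$ is a point. The tail of $s$ differs from it in at most $d$ of its $nj$ entries, which leaves at most $(nj+1)^d$ possibilities. So there are at most
\[
n\,(nj+1)^d\,R_d(L-j)\,R_{d-1}(j)
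\]
signatures.

\emph{Second count.} There are at most $2^{nj}$ tails and at most $(nj)^d$ sets $I_s$. If $l=1$, the tail determines $s$, in agreement with $Z_d(0)=1$. If $l\ge2$, the tail and $I_s$ determine an affine linear map $T:\R^n\to\R^d$, independent of the head, with
\[
\bigl(u^s_{l',i}\bigr)_{(l',i)\in I_s}=T\circ g^s_{l-1}.
\]
No pre-activation of the first $l-1$ layers vanishes at $v_s$, so $h_{l-1}\circ\dots\circ h_1=g^s_{l-1}$ near $v_s$. By the choice of $I_s$, the point $v_s$ is a regular zero of the folding $T\circ h_{l-1}\circ\dots\circ h_1$. Its signature in this folding is the head of $s$. Hence at most $Z_d(L-j)$ heads occur with the given tail and set $I_s$, and there are at most
\[
(nj)^d\,2^{nj}\,Z_d(L-j)
\]
signatures. Taking the smaller count and summing over $j$ proves the proposition.
\end{proof}

\begin{lemma}
\label{lem:jump}
Let $1\le d\le n$ and suppose that $\Lambda_d>\Lambda_{d-1}$. Then there is a constant $C$ with
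\[
C^{-1}\Lambda_d^L\le Z_d(L)\le R_d(L)\le C\Lambda_d^L\qquad\text{for all }L\ge1 .
\]
In particular, $\lambda_d=\Lambda_d$.
\end{lemma}
\begin{proof}
Put $\rho(L)=R_d(L)\Lambda_d^{-L}$ and $z(L)=Z_d(L)\Lambda_d^{-L}$. Equation~\eqref{eq:Lambda} gives $\rho(L)\ge1$. Since $\lambda_d\le\Lambda_d$, equation~\eqref{eq:lambda} gives $z(L)\le1$. For $J\ge1$ define
\[
K(J)=\sum_{j=1}^J(nj+1)^{d+1}2^{nj},\qquad
\theta(J)=\sum_{j>J}(nj+1)^{d+1}R_{d-1}(j)\,\Lambda_d^{-j}.
\]
The second series converges because $R_{d-1}(j)^{1/j}\to\Lambda_{d-1}<\Lambda_d$. Thus $\theta(J)\to0$ as $J\to\infty$.

In Proposition~\ref{prop:recursion}, use the second term of the minimum for $j\le J$ and the first term for $j>J$. As $Z_d(L-j)\le Z_d(L)$ by~\eqref{eq:basic}, we obtain
\begin{equation}
\label{eq:bootstrap}
\rho(L)\le K(J)\,z(L)+\theta(J)\max_{0\le l<L}\rho(l)\qquad\text{for all }J,L\ge1 .
\end{equation}

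We apply this inequality twice. First choose $J_1$ with $\theta(J_1)\le\frac12$, and put $A=2K(J_1)$. Since $\rho(0)=1\le A$ and $z(L)\le1$, induction on $L$ gives $\rho(L)\le A$ for all $L$. Then choose $J_2$ with $\theta(J_2)\le1/(2A)$. Now~\eqref{eq:bootstrap} gives
\[
1\le\rho(L)\le K(J_2)\,z(L)+\tfrac12,
\]
so $z(L)\ge1/(2K(J_2))$ for all $L\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $1\le d\le n$ we have $\Lambda_d\ge\max(\Lambda_{d-1},\lambda_d)$, and equality holds by Lemma~\ref{lem:jump}. Since $\Lambda_0=1\le\lambda_1$, induction gives $\Lambda_d=\max(\lambda_1,\dots,\lambda_d)$. For $n_0>n$ we have $\Lambda_{n_0}=\Lambda_n$. This proves the formula for $\Lambda$.

Let $k$ be the smallest index at which the maximum is attained. The inequalities $Z_k(L)\le N(n_0,n,L)\le R_{n_0}(L)$ show that $N(n_0,n,L)^{1/L}\to\Lambda$. Because $n\ge2$, the folding $\sigma(x)+\sigma(-x)-1$ gives $\Lambda\ge\lambda_1\ge2>\Lambda_0$. By the minimality of $k$ it follows that $\Lambda_{k-1}<\Lambda_k=\Lambda$. Lemma~\ref{lem:jump} and~\eqref{eq:basic} now give~\eqref{eq:order}.
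\end{proof}

\subsection{Results for the construction of foldings}

During the construction we allow a linear term of small rank.

\begin{definition}
A \emph{$(k,t,r)$-system} is a map $F:\R^k\to\R^k$ of the form
\[
F(x)=V\sigma(Wx+b)+Ax+c,\qquad W\in\R^{t\times k},\quad\rank A\le r .
\]
The signature of a point $x$ marks the positive entries of $Wx+b$.
\end{definition}

We admit the empty $(0,0,0)$-system, which has one regular zero. The next lemma is the main step. It replaces the old linear term by new neurons, and these neurons multiply the number of zeros.

\begin{lemma}
\label{lem:recycle}
Let $F$ be a $(k,t,r)$-system, and let $(G,q)$ be a complementarity problem of size $p$ and rank at most $D$, where $D+r\le p$. Then there is a $(k+D,\,t+p,\,D)$-system with the following property. For every regular zero of $F$ with signature $s$ and every regular solution of $(G,q)$ with pattern $\tau$, it has a regular zero with signature $(s,\tau)$.
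\end{lemma}
\begin{proof}
Write $G=PQ$ with $P\in\R^{p\times D}$ and $Q\in\R^{D\times p}$. Write $A=A_1A_2$ with $A_1\in\R^{k\times r}$ and $A_2\in\R^{r\times k}$. Since $r\le p-D$, there is a matrix $H\in\R^{r\times p}$ of rank $r$ with $HP=0$. As $H$ is surjective, there is $E\in\R^{p\times k}$ with $HE=A_2$.

For $\varepsilon>0$ we introduce variables $\xi\in\R^D$ and $p$ neurons with pre-activations
\[
u=q-P\xi+\varepsilon Ex .
\]
Define
\[
F_\varepsilon(x,\xi)=
\begin{pmatrix}
V\sigma(Wx+b)+c+\varepsilon^{-1}A_1H\bigl(\sigma(u)-q\bigr)\\[2pt]
\xi-\varepsilon^{-2}Q\bigl(\sigma(u)-u\bigr)
\end{pmatrix}.
\]
Linear terms outside $\sigma$ occur in the last $D$ rows only. So $F_\varepsilon$ is a $(k+D,t+p,D)$-system. From $\sigma(u)=u+\sigma(-u)$ and $H(u-q)=\varepsilon A_2x$ we get
\begin{equation}
\label{eq:Feps}
F_\varepsilon(x,\xi)=
\begin{pmatrix}
F(x)+\varepsilon^{-1}A_1H\sigma(-u)\\[2pt]
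\xi-\varepsilon^{-2}Q\sigma(-u)
\end{pmatrix}.
\end{equation}

With $\Phi$ from~\eqref{eq:Phi}, consider the auxiliary map on $\R^k\times\R^p$ given by
\[
\Psi_\varepsilon(x,y)=
\begin{pmatrix}
F(x)+\varepsilon A_1H\sigma(-y)\\[2pt]
\Phi(y)-\varepsilon^2\sigma(-y)-\varepsilon Ex
\end{pmatrix}.
\]
We claim that the zero sets of $\Psi_\varepsilon$ and $F_\varepsilon$ are homeomorphic. Let $\Psi_\varepsilon(x,y)=0$ and put $\xi=Q\sigma(-y)$. The second row of $\Psi_\varepsilon$ gives
\begin{equation}
\label{eq:uy}
u=q-G\sigma(-y)+\varepsilon Ex=\sigma(y)-\varepsilon^2\sigma(-y).
\end{equation}
Hence $u$ and $y$ have the same signs and $\sigma(-u)=\varepsilon^2\sigma(-y)$. By~\eqref{eq:Feps}, $F_\varepsilon(x,\xi)=0$.

Conversely, let $F_\varepsilon(x,\xi)=0$ and put $y=\sigma(u)-\varepsilon^{-2}\sigma(-u)$. Then $\sigma(y)=\sigma(u)$ and $\sigma(-y)=\varepsilon^{-2}\sigma(-u)$. The second row of~\eqref{eq:Feps} gives $\xi=Q\sigma(-y)$, so both equalities in~\eqref{eq:uy} hold. Together with the first row of~\eqref{eq:Feps}, they give $\Psi_\varepsilon(x,y)=0$. The two assignments are continuous and inverse to each other, which proves the claim.

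The coefficients of $\Psi_\varepsilon$ depend continuously on $\varepsilon$, also at $\varepsilon=0$, and $\Psi_0(x,y)=(F(x),\Phi(y))$. A regular zero of $F$ and a regular solution of $(G,q)$ therefore form a regular zero of $\Psi_0$. For small $\varepsilon>0$, these finitely many zeros persist as regular zeros of $\Psi_\varepsilon$, with unchanged signs of $Wx+b$ and $y$. The corresponding zeros of $F_\varepsilon$ are isolated, and by~\eqref{eq:uy} no pre-activation vanishes at them. So they are regular and have the stated signatures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Start with the empty system and apply Lemma~\ref{lem:recycle} $m$ times. In the first step $r=0$, and in all later steps $r=D$, so the condition $D+r\le p$ holds throughout. The result is an $(mD,mp,D)$-system with a regular zero for every signature in $\mathcal T^m$.

Write its linear term as $A_1A_2x$, where $A_2$ has $D$ rows. Choose $\kappa$ so large that $A_2x+\kappa\one$ has positive entries at all regular zeros. Near these zeros,
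\[
A_1A_2x=A_1\bigl(\sigma(A_2x+\kappa\one)-\kappa\one\bigr).
\]
Replace the linear term by the right-hand side, and add $n-mp-D$ unused neurons with constant pre-activation $1$. This gives the required folding. The last assertions of the theorem follow from~\eqref{eq:basic} and~\eqref{eq:lambda}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Theorem~\ref{thm:construction} gives $Z(mD,2mD+D,1)\ge Y(2D,D)^m$. Add $D$ further coordinates, each with the equation $\sigma(x_i+1)-1=0$. For $k=(m+1)D$ this gives $Z(k,2k,1)\ge Y(2D,D)^m$. Letting $m\to\infty$ shows that the left supremum is at least the right one.

For the reverse inequality, let $V\sigma(Wx+b)+c$ be a folding of dimension $k$ and width $2k$. After a small perturbation, which preserves its regular zeros, $VW$ is invertible. Then $\Pi=W(VW)^{-1}V$ is a projection of rank $k$ onto the image of $W$. Put $G=\Pi-I_{2k}$ and $q=(I_{2k}-\Pi)b-W(VW)^{-1}c$. The matrix $G$ has rank $k$, and
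\[
\Phi(y)=(I_{2k}-\Pi)(y-b)+W(VW)^{-1}\bigl(V\sigma(y)+c\bigr).
\]
The two summands lie in the kernel and in the image of $\Pi$, respectively. So $\Phi(y)=0$ if and only if $y=Wx+b$ for a zero $x$ of the folding. Since $W$ is injective, different regular zeros give different regular solutions. Hence $Z(k,2k,1)\le Y(2k,k)$.
\end{proof}

\end{document}
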